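\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Minimal Cubature Rules from Coupled Quadratures]
{Minimal Cubature Rules for Unitary Ensembles from Coupled Quadratures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65D32; Secondary 15B52, 42C05}
\keywords{minimal cubature rules, symmetric functions, random matrices,
quasi-Gaussian quadrature, Loewner determinants}

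\begin{abstract}
Quasi-Gaussian quadratures lift to a one-parameter family of minimal cubature
rules of degree $2m$ for the symmetric functions of a unitary ensemble in $n$
variables. For $m,n\geq2$ and any positive weight on a bounded interval, we
extend this family to one with $2n-1$ parameters, whose nodes solve a system
of coupled equations. Conversely, given a minimal rule whose nodes are real
and off the diagonals, we show that either all nodes solve such a system or
all but $O(m^{n-1})$ of them belong to a single lifted rule. This order is
sharp. For the Jacobi ensembles of the orthogonal and symplectic groups we
obtain explicit rules for rational functions with prescribed poles.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
In one variable the quadratures of even degree with the fewest possible nodes
are completely understood. They form a one-parameter family, supported on the
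zeros of the quasi-orthogonal polynomials $p_N-\tau p_{N-1}$ \cite{sze}. In
several variables the rules that attain the corresponding lower bound are
governed by a system of quadratic equations, which is overdetermined in high
degree \cite{cms,mp,sch}. Few weight functions are known for which it can be
solved in all degrees. Among them are the densities of the unitary ensembles
\begin{equation}\label{density}
\mathrm{W}(\bx):=V(\bx)^2\prod_{1\leq j\leq n}\w(x_j),\qquad
V(\bx):=\prod_{1\leq j<k\leq n}(x_j-x_k),
\end{equation}
with the elementary symmetric polynomials in the role of coordinates. Here
Schmid and Xu \cite{sx} (for $n=2$) and Berens, Schmid and Xu \cite{bsx} (for
all $n$) obtained minimal rules of degree $2m$, whose nodes are the
$n$-element subsets of the nodes of a quasi-Gaussian quadrature (cf.\ also
\cite[Section 3.1]{xu} and \cite{de:exact}). Van Diejen and Emsiz
\cite{de:jacobi} turned this construction into a general procedure for
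\emph{lifting} quadratures, and applied it to the ensembles of the orthogonal
and compact symplectic groups.

In this note we ask whether the lifting can be reversed: \emph{does every
minimal rule of even degree for a unitary ensemble come from a quadrature, and
if not, what do the other rules look like?} To our knowledge the question has
not been considered before.

Specifically, we will see that the parameter $\tau$ need not be constant. Each
coordinate of a node may have its own value of $\tau$, dictated by the
remaining coordinates:
\begin{equation}\label{intro-eq}
\frac{p_{m+n}(x_j)}{p_{m+n-1}(x_j)}=
\frac{A(x_1,\ldots,x_{j-1},x_{j+1},\ldots,x_n)}
{B(x_1,\ldots,x_{j-1},x_{j+1},\ldots,x_n)}\qquad(j=1,\ldots,n).
\end{equation}
Here $A$ and $B$ are symmetric polynomials of degree at most one in each
variable.

In Section \ref{sec2} we show that, subject to explicit linear inequalities on
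$A$ and $B$, the solutions of Eq.~\eqref{intro-eq} support a positive minimal
rule with all nodes in the domain of integration. For $m,n\geq2$ this family
has $2n-1$ effective parameters. The rules of \cite{bsx,sx} for the density
\eqref{density} correspond to constant $A/B$. Section \ref{sec3} provides a
converse for rules whose nodes are real and off the diagonals $x_j=x_k$. For
$n=2$ the nodes of every minimal rule solve Eq.~\eqref{intro-eq} (with
denominators cleared). For general $n$, either the same is true or all but
$O(m^{n-1})$ of the $\binom{m+n}{n}$ nodes belong to one lifted rule. The
implied constant depends only on $n$, and a construction with constant weight
codes shows that the order cannot be improved. In Section \ref{sec4} we
specialize to Bernstein-Szeg\H{o} weights, which extends the quasi-Gaussian
rules of \cite{de:jacobi} for rational functions with prescribed poles. Two
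lemmas on determinants needed for the converse are proved in Appendix
\ref{app}.

\section{Minimal cubature by coupling quadrature rules}\label{sec2}
Let $\w$ be integrable and almost everywhere positive on a bounded interval
$[a,b]$, with orthonormal polynomials $p_0,p_1,\ldots$ (having positive
leading coefficients). For $m,n\geq1$ we put
\[
N:=m+n,\qquad P:=p_N,\qquad Q:=p_{N-1},\qquad \varphi:=P/Q .
\]
The polynomials $P$ and $Q$ are coprime, and the Christoffel-Darboux formula
reads
\begin{equation}\label{CD}
K(x,y):=\sum_{0\leq l<N}p_l(x)p_l(y)
=\alpha\,\frac{P(x)Q(y)-Q(x)P(y)}{x-y},
\end{equation}
where $\alpha>0$ is the ratio of the leading coefficients of $Q$ and $P$
\cite[Chapter III]{sze}. The matrix $[K(x_j,x_k)]$ is positive definite for
any collection of at most $N$ distinct real points.

Let $\PP^{(D,n)}$ be the space of real symmetric polynomials in
$\bx=(x_1,\ldots,x_n)$ of degree at most $D$ in each variable. Equivalently,
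these are the polynomials of total degree at most $D$ in the elementary
symmetric polynomials. By a \emph{rule of degree $2m$} we mean an identity
\begin{equation}\label{rule}
\frac1{n!}\int_{[a,b]^n}f(\bx)\mathrm{W}(\bx)\,\dd\bx
=\sum_{\bx\in Z}f(\bx)\mathrm{W}_\bx\qquad(f\in\PP^{(2m,n)}),
\end{equation}
where \emph{throughout the paper} the nodes form a finite subset $Z$ of the
chamber
\[
\mathcal{C}_n:=\{\bx\in\RR^n\mid x_1>\cdots>x_n\}.
\]
We call a set $Z\subset\mathcal C_n$ \emph{orthogonal} if
$\det[K(x_j,y_k)]_{1\leq j,k\leq n}=0$ for all $\bx\neq\by$ in $Z$, and we
write
$\Lambda^{(m,n)}:=\{\lambda\in\mathbb Z^n\mid
m\geq\lambda_1\geq\cdots\geq\lambda_n\geq0\}$.
The following proposition is the classical reproducing kernel criterion
(cf.\ \cite{cms}), combined with the known determinantal form of the kernel
(cf.\ \cite[Eq.~(5)]{ros}).

\begin{proposition}[Kernel Criterion]\label{criterion}
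A rule of degree $2m$ has at least $\binom Nn$ nodes, and an orthogonal set
has at most $\binom Nn$ points. A set of $\binom Nn$ points in $\mathcal C_n$
supports a rule of degree $2m$ if and only if it is orthogonal, and then
\begin{equation}\label{weights}
\mathrm{W}_\bx=\frac{V(\bx)^2}{\det[K(x_j,x_k)]_{1\leq j,k\leq n}}>0 .
\end{equation}
\end{proposition}

\begin{proof}
By Andr\'eief's formula, the polynomials
$\det[p_{\lambda_j+n-j}(x_k)]/V(\bx)$ with $\lambda\in\Lambda^{(m,n)}$ form an
orthonormal basis of $\PP^{(m,n)}$ for the integral in Eq.~\eqref{rule}. Their
products span $\PP^{(2m,n)}$. Let $\Psi$ be the $\binom Nn\times|Z|$ matrix of
their values on $Z$. Then Eq.~\eqref{rule} states that
$\Psi\operatorname{diag}(\mathrm W_\bx)\Psi^T=I$. This requires
$|Z|\geq\binom Nn$, and for square $\Psi$ it is equivalent to
$\Psi^T\Psi=\operatorname{diag}(\mathrm W_\bx)^{-1}$. By the Cauchy-Binet
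formula the entries of $\Psi^T\Psi$ are $\det[K(x_j,y_k)]/(V(\bx)V(\by))$. In
particular, the columns of $\Psi$ are linearly independent when $Z$ is
orthogonal.
\end{proof}

Rules with $\binom Nn$ nodes will be called \emph{minimal}. Since $K(x,x)>0$,
the function $\varphi$ increases on each of the $N$ intervals into which the
zeros of $Q$ divide $[a,b]$, and $\varphi(a)<0<\varphi(b)$. For
$\varphi(a)\leq\tau\leq\varphi(b)$ each of these intervals therefore contains
exactly one zero of $P-\tau Q$. The zeros
\[
a\leq t_0(\tau)<t_1(\tau)<\cdots<t_{N-1}(\tau)\leq b
\]
are continuous in $\tau$, and they are the nodes of a quadrature of degree
$2N-2$. The \emph{lifted rule} of \cite{bsx,de:jacobi} has the nodes
$x_j=t_{\lambda_j+n-j}(\tau)$, $\lambda\in\Lambda^{(m,n)}$. In other words, its
nodes are the points of $\mathcal C_n$ with
\begin{equation}\label{level}
\varphi(x_1)=\cdots=\varphi(x_n)=\tau .
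\end{equation}
For other real $\tau$, Eq.~\eqref{level} describes the lift of a quadrature
with one exterior node. For $\tau=\infty$ it describes the lift of the Gauss
quadrature on the zeros of $Q$, which has degree $2m-1$.

Let $\bx_{\hat j}$ denote $\bx$ with the coordinate $x_j$ omitted. For
$A,B\in\PP^{(1,n-1)}$ we consider the \emph{coupled equations}
\begin{equation}\label{coupled}
B(\bx_{\hat j})P(x_j)=A(\bx_{\hat j})Q(x_j)\qquad(j=1,\ldots,n).
\end{equation}
As $\dim\PP^{(1,n-1)}=n$, the pair $(A,B)$ carries $2n-1$ parameters up to a
common factor.

\begin{theorem}[Coupled Cubature Rules]\label{construction}
Let $n\geq2$ and $m\geq1$, and let $A,B\in\PP^{(1,n-1)}$ satisfy
\begin{subequations}
\begin{equation}\label{admissible}
B>0\quad\text{and}\quad\varphi(a)B\leq A\leq\varphi(b)B
\end{equation}
at the $n$ vertices $(b,\ldots,b,a,\ldots,a)$ of $[a,b]^{n-1}$. Then for each
$\lambda\in\Lambda^{(m,n)}$ the system
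\begin{equation}\label{fixed}
x_j=t_{\lambda_j+n-j}\bigl(A(\bx_{\hat j})/B(\bx_{\hat j})\bigr)
\qquad(j=1,\ldots,n)
\end{equation}
\end{subequations}
has a unique solution in $[a,b]^n$. These solutions are the nodes of a minimal
rule of degree $2m$, with the positive weights \eqref{weights}.

If moreover $m\geq2$ and $A,B$ are linearly independent, then the rule is not
a lifted one, and it determines $(A,B)$ up to a common factor.
\end{theorem}

\begin{proof}
Since $A$ and $B$ are symmetric and affine in each variable, the inequalities
\eqref{admissible} hold on all of $[a,b]^{n-1}$. The right-hand side of
Eq.~\eqref{fixed} thus maps $[a,b]^n$ continuously into itself, and Brouwer's
theorem provides a solution. The functions $t_l$ have disjoint ranges, so all
solutions lie in $\mathcal C_n$ and solutions for different $\lambda$ are
different. They all satisfy Eq.~\eqref{coupled}.

We now show that any two solutions $\bx\neq\by$ are orthogonal. Put
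$X(z):=\prod_j(z-x_j)$ and $Y(z):=\prod_k(z-y_k)$. Expanding $A$ in elementary
symmetric polynomials shows that there is a unique linear functional
$\mathcal A$ on the polynomials in $z$ of degree less than $n$ such that
\[
A(s_1,\ldots,s_{n-1})=\mathcal A\bigl((z-s_1)\cdots(z-s_{n-1})\bigr).
\]
Define $\mathcal B$ likewise. By Eq.~\eqref{coupled} there are numbers $c_j$
with
\[
\bigl(A(\bx_{\hat j}),B(\bx_{\hat j})\bigr)
=c_jX'(x_j)\bigl(P(x_j),Q(x_j)\bigr),
\]
and $c_j\neq0$ because $B>0$. Lagrange interpolation at $x_1,\ldots,x_n$ gives
\begin{equation}\label{secant}
\mathcal A(g)=\sum_jc_jP(x_j)g(x_j),\qquad
\mathcal B(g)=\sum_jc_jQ(x_j)g(x_j)\qquad(\deg g<n).
\end{equation}
Taking $g(z)=Y(z)/(z-y_k)$ and using Eq.~\eqref{CD}, we find for every $k$
that
\[
0=\alpha\bigl(A(\by_{\hat k})Q(y_k)-B(\by_{\hat k})P(y_k)\bigr)
=\sum_jc_jY(x_j)K(x_j,y_k).
\]
Since $\bx\neq\by$, the numbers $c_jY(x_j)$ are not all zero. Hence
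$\det[K(x_j,y_k)]=0$. By Proposition \ref{criterion} there is exactly one
solution for each $\lambda$, and the solutions support a minimal rule.

For the last assertion, suppose that the nodes also solve Eq.~\eqref{coupled}
for a pair $(\tilde A,\tilde B)\neq(0,0)$. Then $H:=A\tilde B-\tilde AB$
vanishes at $\bx_{\hat j}$ for every node $\bx$ and every $j$. The polynomial
$\sum_jH(\bx_{\hat j})\in\PP^{(2,n)}\subset\PP^{(m,n)}$ vanishes at all nodes,
so it is zero because $\Psi$ is invertible. The map
$H\mapsto\sum_jH(\bx_{\hat j})$ sends each monomial symmetric polynomial to a
positive multiple of its counterpart in $n$ variables, whence $H=0$.

Moreover, $A$ and $B$ are coprime. Indeed, a nonconstant greatest common
divisor would involve all variables by symmetry, and would thus leave constant
cofactors. So $(\tilde A,\tilde B)$ is a polynomial multiple of $(A,B)$, and
the multiplier is constant because $A$ or $B$ has degree one in every
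variable. In particular $(\tilde A,\tilde B)$ cannot be a pair of constants,
as it could be for a lifted rule.
\end{proof}

\begin{remark}
As $\tau$ varies, the nodes of the lifted rules trace out a curve. The nodes
of the coupled rules cover an open set. Indeed, the polynomials $Y(z)/(z-y_k)$
form a basis, so the conditions $A(\by_{\hat k})=\varphi(y_k)$
($k=1,\ldots,n$) determine $A$. If $\by$ is close to a node of the Gaussian
rule ($\tau=0$) then $A$ is small. The pair $(A,1)$ then satisfies
Eq.~\eqref{admissible}, and the resulting minimal rule has the prescribed node
$\by$.
\end{remark}

\section{Structure of the minimal cubature rules}\label{sec3}
We now turn to the converse. Rotating the vector $(P,Q)$ by a constant angle
preserves Eq.~\eqref{CD}, rotates $(A,B)$ in Eq.~\eqref{coupled}, and changes
$\varphi$ by a M\"obius transformation. In the proofs of the two theorems
below we may therefore assume that $\varphi$ is finite at all coordinates of
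the points under consideration. In the definition of orthogonality, $K$ can
then be replaced by the Loewner kernel
\[
L(x,y):=\frac{\varphi(x)-\varphi(y)}{x-y}=\frac{K(x,y)}{\alpha Q(x)Q(y)},
\qquad L(x,x)=\varphi'(x).
\]
Positive definiteness gives $\varphi'(s)\varphi'(t)>L(s,t)^2$ for real
$s\neq t$, whereas M\"obius functions satisfy the corresponding equality.
Hence:
\begin{equation}\label{tangent}
\text{a M\"obius function is tangent to $\varphi$ at no more than one real
point.}
\end{equation}

For $x,u\in\CC$ let
\[
\gamma_n(x,u):=(u,ux,\ldots,ux^{n-1},1,x,\ldots,x^{n-1})\in\CC^{2n}.
\]
We will use the classical identity
\begin{multline}\label{loewner}
\det\bigl[\gamma_n(x_1,u_1),\ldots,\gamma_n(x_n,u_n),
\gamma_n(y_1,v_1),\ldots,\gamma_n(y_n,v_n)\bigr]\\
=\pm\prod_{1\leq j,k\leq n}(x_j-y_k)\,
\det\left[\frac{u_j-v_k}{x_j-y_k}\right]_{1\leq j,k\leq n}.
\end{multline}
To verify it, replace the components of $\gamma_n(x,u)$ by $(u-v_k)\ell_k(x)$
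and $\ell_k(x)$, where $\ell_k(x)=\prod_{i\neq k}(x-y_i)$. This multiplies the
determinant by $\pm V(\by)^2$ and makes the matrix block triangular.

Let $E_\bx\subset\RR^{2n}$ be the $n$-dimensional span of the vectors
$\gamma_n(x_j,\varphi(x_j))$. By Eq.~\eqref{loewner}, orthogonal points
satisfy $E_\bx\cap E_\by\neq\{0\}$. On the other hand, Eq.~\eqref{coupled} is
equivalent to the existence of a representation \eqref{secant}. So $\bx$
solves the coupled equations precisely when $E_\bx$ contains the vector
\[
\bigl(\mathcal A(1),\ldots,\mathcal A(z^{n-1}),
\mathcal B(1),\ldots,\mathcal B(z^{n-1})\bigr).
\]
The problem is thus whether the pairwise intersecting spaces $E_\bx$ have a
nonzero vector in common. In two variables they always do.

\begin{theorem}[Minimal Rules in Two Variables]\label{bivariate}
For $n=2$ and $m\geq1$, the nodes of every minimal rule of degree $2m$ solve
Eq.~\eqref{coupled} for some pair $(A,B)\neq(0,0)$.
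\end{theorem}

\begin{proof}
The spaces $E_\bx$ are pairwise intersecting lines in projective three-space,
so they are concurrent or coplanar. It suffices to treat the coplanar case.
Then there are polynomials $F_1,F_2$ of degree at most one, with $F_2\neq0$,
such that $F_2(t)\varphi(t)=F_1(t)$ for every coordinate $t$ of every node.
This equation has at most $N+1$ solutions. We regard the $\binom N2$ nodes as
the edges of a graph on these solutions. Two adjacent edges $\{t,s\}$ and
$\{t,s'\}$ satisfy
\begin{equation}\label{adjacent}
\varphi'(t)L(s,s')=L(t,s)L(t,s').
\end{equation}

If $F:=F_1/F_2$ is not constant, Eq.~\eqref{adjacent} says that
$\varphi'(t)=F'(t)$. By \eqref{tangent}, at most one vertex lies on several
edges. The graph is therefore a forest, so $\binom N2\leq N$. This forces
$N=3$ and the graph to be a star, in which case the lines are concurrent.

If $F$ is a constant $\tau$, then $\varphi=\tau$ at all vertices with at most
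one exception $t$. By Eq.~\eqref{adjacent}, the exceptional vertex lies on at
most one edge $\{t,s\}$. For all other edges $E_\bx$ is the span of
$\gamma_2(\cdot,\tau)$, which contains $\gamma_2(s,\tau)$. Again the lines are
concurrent.
\end{proof}

\begin{remark}
For $n=2$ and linearly independent $A,B$, the quotient $h=A/B$ is a M\"obius
function. The coupled equations then say that the nodes are \emph{orbits of
period two} of the rational map $h^{-1}\circ(p_{m+2}/p_{m+1})$. For linearly
dependent $A,B$ they say that every node either satisfies Eq.~\eqref{level} or
has a coordinate at the common zero of $A$ and $B$.
\end{remark}

In any number of variables one has the following alternative.

\begin{theorem}[Structure of Minimal Rules]\label{structure}
For each $n$ there is a constant $M_n$, independent of $\w$ and of $m\geq1$,
such that every orthogonal set $Z\subset\mathcal C_n$ has at least one of the
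following properties:
\begin{enumerate}
\item[(i)] there are linearly independent $A,B\in\PP^{(1,n-1)}$ such that all
points of $Z$ solve Eq.~\eqref{coupled};
\item[(ii)] there is a $\tau\in\RR\cup\{\infty\}$ such that all but at most
$M_nm^{n-1}$ points of $Z$ are nodes of the lifted rule \eqref{level}.
\end{enumerate}
In particular, this holds for the nodes of every minimal rule of degree $2m$.
\end{theorem}

\begin{proof}
All implied constants depend only on $n$. Call $\bx$ \emph{level} if it
satisfies Eq.~\eqref{level} for some $\tau$. Level points with different
values of $\tau$ are not orthogonal, since $[L(x_j,y_k)]$ is then a nonzero
multiple of a Cauchy matrix. Property (ii) thus just says that $Z$ has
$O(m^{n-1})$ points that are not level. This is trivial for $n=1$, so let
$n\geq2$ and proceed by induction.

\emph{Step 1: points on a hypersurface.} If $H\in\CC[x_1,\ldots,x_n]$ is
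nonzero and of degree at most $e$ in each variable, then
\begin{equation}\label{count}
|\{\bx\in Z\mid H(\bx)=0\}|\leq n!\,e\binom{m+n-1}{n-1}.
\end{equation}
Indeed, let $H^*$ be the product of the $n!$ polynomials obtained by permuting
the variables of $H$. The evaluations at the points of $Z$ are linearly
independent on $\CC\otimes\PP^{(m,n)}$. Those at zeros of $H$ annihilate the
complex span of $H^*\PP^{(m-n!e,n)}$ (read as zero if $m<n!e$). The
codimension of this subspace is at most the right-hand side of
Eq.~\eqref{count}.

\emph{Step 2: a variety of bounded degree.} Put
\[
\omega(\bx,\bu):=\gamma_n(x_1,u_1)\wedge\cdots\wedge\gamma_n(x_n,u_n),
\qquad \varphi(\bx):=(\varphi(x_1),\ldots,\varphi(x_n)).
\]
Let $\Omega$ be the complex span of the vectors $\omega(\bx,\varphi(\bx))$,
$\bx\in Z$. By Eq.~\eqref{loewner}, the wedge product of any two elements of
$\Omega$ vanishes. The variety
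\[
\Theta:=\{(\bx,\bu)\in\CC^{2n}\mid\omega(\bx,\bu)\in\Omega\}
\]
contains $(\bx,\varphi(\bx))$ for all $\bx\in Z$. It is defined by at most
$\binom{2n}n$ equations of degree at most $n^2$. By the B\'ezout inequality,
the number and the degrees of its irreducible components are $O(1)$. If the
projection of a component to the $\bx$-space is not dense, it lies in a
hypersurface whose degree does not exceed that of the component (see
\cite{hei} for both facts). By Step 1, such components account for
$O(m^{n-1})$ points of $Z$.

Let $\Theta_0$ be a component with dense projection. Near a generic point
$(\bx^0,\bu^0)$ of $\Theta_0$, the functions $x_1,\ldots,x_n$ and certain
$u_i$ ($i\in I$, possibly empty) are local coordinates. Set
$u_i=u_i^0+\exp(x_i)-\exp(x_i^0)$ for $i\in I$. This defines a holomorphic map
$\bu(\bx)$ on a product of small disjoint discs, with graph in $\Theta_0$. The
graph is Zariski dense in $\Theta_0$, because the functions $x_j$ and
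$\exp(x_i)$ are algebraically independent. By Eq.~\eqref{loewner},
\[
\det\left[\frac{u_j(\bx)-u_k(\by)}{x_j-y_k}\right]_{1\leq j,k\leq n}=0 .
\]
Lemma \ref{functional} in the appendix leaves two possibilities for $\bu$. We
show that the first implies (i), and that in the second $\Theta_0$ accounts
for only $O(m^{n-1})$ points of $Z$ that are not level. This will complete the
proof.

\emph{Step 3: the case $u_j=A(\bx_{\hat j})/B(\bx_{\hat j})$.} Here $A,B$ are
linearly independent elements of $\CC\otimes\PP^{(1,n-1)}$. Let $\by$ be any
point of $Z$, and put $C_k:=A-\varphi(y_k)B\neq0$. Since
$\omega(\bx,\bu(\bx))\wedge\omega(\by,\varphi(\by))=0$, the determinant
$\det[C_k(\bx_{\hat j})/(x_j-y_k)]$ vanishes identically in $\bx$. Lemma
\ref{pencil} gives $C_k(\by_{\hat k})=0$ for all $k$. Thus all points of $Z$
solve Eq.~\eqref{coupled}. The complex pairs $(A,B)$ with this property form a
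vector space defined over $\RR$, in which linear independence is a nonempty
Zariski open condition. So $A,B$ can be chosen real, and (i) holds.

\emph{Step 4: the case $u_j=F(x_j)$, $u_k=F(x_k)$.} Here $j\neq k$ are fixed
and $F$ is rational of degree less than $n$. By Zariski density, the points of
$Z$ accounted for by $\Theta_0$ satisfy
\[
\varphi(x_j)=F(x_j),\qquad\varphi(x_k)=F(x_k).
\]
As $\deg\varphi=N>\deg F$, the coordinate $x_j$ takes at most $N+n=O(m)$
values $t$. Fix one of them. Let $Z_t\subset\mathcal C_{n-1}$ arise from the
points in question with $x_j=t$ by deleting this coordinate (the other
coordinates keep their labels).

The reproducing kernel of the polynomials of degree less than $N$ that vanish
at $t$ is
\[
K(x,y)-\frac{K(x,t)K(t,y)}{K(t,t)}=(x-t)(y-t)\tilde K(x,y),
\]
where $\tilde K$ is the kernel \eqref{CD} for the weight $(x-t)^2\w(x)$ with
$N-1$ in place of $N$. Taking Schur complements shows that $Z_t$ is an
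orthogonal set for this weight, with the same $m$ and with $n-1$ variables.
A direct computation gives
\[
L(x,y)-\frac{L(x,t)L(t,y)}{L(t,t)}
=\bigl(\varphi(x)-\varphi(t)\bigr)\bigl(\varphi(y)-\varphi(t)\bigr)
\frac{\psi(x)-\psi(y)}{x-y},
\]
where
\[
\psi(z):=\frac1{\varphi(t)-\varphi(z)}+\frac1{\varphi'(t)(z-t)}
\]
is the Julia-Nevanlinna reduction of $\varphi$ at $t$. Comparing the two
kernels, we see that $\psi$ has the same cross-ratios as the quotient
$\tilde\varphi$ of the new weight. So $\psi$ is a real M\"obius transform of
$\tilde\varphi$, and the induction hypothesis applies to $Z_t$ with $\psi$ in
the role of $\varphi$. On $Z_t$ we have $\psi(x_k)=G(x_k)$ in
$\CC\cup\{\infty\}$, where
\[
G(z):=\frac1{\varphi(t)-F(z)}+\frac1{\varphi'(t)(z-t)}=\frac{G_1(z)}{G_2(z)}
\]
with coprime $G_1,G_2$ of degree at most $n$. If $F$ is constant this is read
as $G\equiv\infty$, $(G_1,G_2)=(1,0)$.

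If $G$ is a finite constant, then $F$ is a M\"obius function tangent to
$\varphi$ at $t$. By \eqref{tangent} this happens for at most one $t$, which
contributes $|Z_t|\leq\binom{m+n-1}{n-1}$ points. For every other $t$ we claim
that only $O(m^{n-2})$ points of $Z_t$ come from points of $Z$ that are not
level.
\begin{itemize}
\item Suppose that $Z_t$ has property (i), with a pair $(\tilde A,\tilde B)$.
Then $\tilde BG_1(x_k)-\tilde AG_2(x_k)$ vanishes on $Z_t$, where
$\tilde A,\tilde B$ are evaluated at the coordinates other than $x_j,x_k$.
This polynomial is nonzero by linear independence, so $|Z_t|=O(m^{n-2})$ by
Step 1.
\item Suppose that $Z_t$ has property (ii). Outside $O(m^{n-2})$ points we
then have $\psi(x_i)=\tau$ for all $i\neq j$, and in particular $G(x_k)=\tau$.
If $G$ is not constant, Step 1 again gives $|Z_t|=O(m^{n-2})$. If
$G\equiv\infty$, these points satisfy $\psi(x_i)=\infty$, that is
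$\varphi(x_i)=\varphi(t)$, for all $i\neq j$. So they come from level points.
\end{itemize}
This proves the claim, and summing over $t$ yields the bound $O(m^{n-1})$.
\end{proof}

The exceptional nodes in (ii) do occur. To produce them we borrow the constant
weight codes of Graham and Sloane \cite{gs}.

\begin{proposition}[Sharpness]\label{sharp}
For $n\geq2$ and $m\geq1$ there is a family of minimal rules of degree $2m$
with nodes in $[a,b]^n$ that depends on
$\nu:=\bigl\lceil\frac1N\binom N{n-1}\bigr\rceil$ parameters. In each of these
rules at least $\binom{m+n-1}{n-1}$ nodes belong to no lifted rule. When $m$
is large in terms of $n$, none of them has property \textup{(i)}.
\end{proposition}

\begin{proof}
Start from the lifted rule with $\tau=0$, whose nodes are labeled by the
$n$-subsets of $\{0,\ldots,N-1\}$. The $m+1$ nodes whose labels contain a
given $(n-1)$-subset $S$ share $n-1$ coordinates. Their contribution to
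Eq.~\eqref{rule} is the integral of a polynomial of degree at most $2m$ in the
remaining coordinate, against a positive measure on $m+1$ points. A small
change in the last diagonal entry of the Jacobi matrix of this measure moves
all $m+1$ points and preserves the moments up to order $2m$. It therefore
yields another minimal rule. The displaced nodes are not level, since
$\varphi$ vanishes at exactly $n-1$ of their coordinates.

By the pigeonhole principle there are $\nu$ subsets $S$ whose elements have
the same sum modulo $N$. No two of them differ in a single element, so they
involve disjoint sets of nodes and can be treated independently. This
displaces $(m+1)\nu\geq\binom{m+n-1}{n-1}$ nodes. If (i) held, the other
$\binom Nn-O(m^{n-1})$ nodes would satisfy $A(\bx_{\hat1})=0$ with $A\neq0$.
For large $m$ this contradicts Eq.~\eqref{count}.
\end{proof}

\begin{remark}
For $n\geq3$ the number of parameters $\nu\sim m^{n-2}/(n-1)!$ is unbounded as
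$m\to\infty$. We do not describe all possible configurations of the
exceptional nodes in (ii). Nor do we decide which pairs $(A,B)$ outside the
range \eqref{admissible} give rise to rules.
\end{remark}

\section{Coupled cubature rules for unitary Jacobi ensembles}\label{sec4}
Following \cite{de:jacobi}, consider for $\epsilon_\pm\in\{0,1\}$ and
$\bxi\in[0,\pi]^n$ the densities
\[
\rho_\epsilon(\bxi):=V(\cos\bxi)^2\prod_{1\leq j\leq n}
2^{\epsilon_++\epsilon_-}(1+\epsilon_+\cos\xi_j)(1-\epsilon_-\cos\xi_j),
\]
where $\cos\bxi:=(\cos\xi_1,\ldots,\cos\xi_n)$. They describe the eigenvalues
of Haar distributed orthogonal and compact symplectic matrices. The poles of
the integrands are fixed by parameters $a_1,\ldots,a_d$ in the open unit disc,
the nonreal ones occurring in conjugate pairs. We put
$d_\epsilon:=\frac12(d-\epsilon_+-\epsilon_-)$ and
\begin{align*}
U_a(\xi)&:=\int_0^\xi\frac{1-a^2}{1-2a\cos\eta+a^2}\,\dd\eta,\\
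\theta(\xi)&:=\bigl(m+n-\tfrac12-d_\epsilon\bigr)\xi
+\frac12\sum_{1\leq r\leq d}U_{a_r}(\xi)-\frac{\pi\epsilon_-}2,\\
\kappa(\xi,\eta)&:=
\frac{\sin(\theta(\xi)-\theta(\eta))}{\sin\frac12(\xi-\eta)}
+\frac{\sin(\theta(\xi)+\theta(\eta))}{\sin\frac12(\xi+\eta)},
\end{align*}
where the first quotient in $\kappa$ equals $2\theta'(\xi)$ for $\eta=\xi$.

\begin{theorem}[Coupled Rules for Unitary Jacobi Ensembles]\label{jacobi}
Let $n\geq2$, $m\geq1$ and $m+n-1>d_\epsilon$. Let $A,B\in\PP^{(1,n-1)}$
satisfy $|A|<B$ on $\{-1,1\}^{n-1}$. For each $\lambda\in\Lambda^{(m,n)}$ the
system
\begin{subequations}
\begin{equation}\label{bethe}
2\theta(\xi_j)+U_{\tau_j}(\xi_j)=\pi\bigl(2(\lambda_j+n-j)+1\bigr),\qquad
\tau_j:=\frac{A(\cos\bxi_{\hat j})}{B(\cos\bxi_{\hat j})}
\end{equation}
$(j=1,\ldots,n)$ has a unique solution $\bxi_\lambda\in\,]0,\pi[^n$, and
\begin{equation}\label{jacobi-rule}
\frac1{(2\pi)^nn!}\int_{[0,\pi]^n}R(\bxi)\rho_\epsilon(\bxi)\,\dd\bxi
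=\sum_{\lambda\in\Lambda^{(m,n)}}
\frac{R(\bxi_\lambda)\rho_\epsilon(\bxi_\lambda)}
{\det[\kappa(\xi_{\lambda,j},\xi_{\lambda,k})]_{1\leq j,k\leq n}}
\end{equation}
for all functions
\begin{equation}
R(\bxi)=\frac{f(\cos\bxi)}
{\prod_{1\leq r\leq d}\prod_{1\leq j\leq n}(1-2a_r\cos\xi_j+a_r^2)},
\qquad f\in\PP^{(2m,n)}.
\end{equation}
\end{subequations}
The weights are positive and the number of nodes is minimal.
\end{theorem}

\begin{proof}
Take $[a,b]=[-1,1]$ and $\w(\cos\xi)\sin\xi=(2\pi|c(\xi)|^2)^{-1}$, where
\[
c(\xi):=\frac{\prod_{1\leq r\leq d}(1-a_re^{-i\xi})}
{(1+\epsilon_+e^{-i\xi})(1-\epsilon_-e^{-i\xi})}.
\]
For $l>d_\epsilon$ the orthonormal polynomials are given by the
Bernstein-Szeg\H{o} formula
$p_l(\cos\xi)=c(\xi)e^{il\xi}+c(-\xi)e^{-il\xi}$, with leading coefficient
$2^l$ (see \cite[Section 2.6]{sze} and \cite[Section 2.1]{de:quad}). Hence
$\alpha=\frac12$. Computing the argument of $c$ gives, for $0<\xi<\pi$,
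\[
P(\cos\xi)=2|c(\xi)|\cos\bigl(\theta(\xi)+\tfrac\xi2\bigr),\qquad
Q(\cos\xi)=2|c(\xi)|\cos\bigl(\theta(\xi)-\tfrac\xi2\bigr).
\]
Substitution in Eq.~\eqref{CD} yields
$K(\cos\xi,\cos\eta)=|c(\xi)c(\eta)|\kappa(\xi,\eta)$. For $-1<\tau<1$ we also
obtain
\[
(P-\tau Q)(\cos\xi)=2|c(\xi)|\,|1-\tau e^{-i\xi}|
\cos\bigl(\theta(\xi)+\tfrac12U_\tau(\xi)\bigr).
\]
On $[0,\pi]$ the continuous function $2\theta+U_\tau$ runs from
$-\pi\epsilon_-$ to $\pi(2N+\epsilon_+)$. It thus attains the values
$\pi(2l+1)$, $0\leq l<N$, in the interior. Since $P-\tau Q$ has only $N$
zeros, each of these values is attained exactly once, and they are attained in
increasing order. Consequently $\varphi(-1)<\tau<\varphi(1)$, and the $l$th
value is attained at $\cos\xi=t_{N-1-l}(\tau)$. So Eq.~\eqref{admissible}
holds, and Eq.~\eqref{bethe} is Eq.~\eqref{fixed} for the partition
$(m-\lambda_n,\ldots,m-\lambda_1)$ with the coordinates in reverse order. The
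assertions now follow from Theorem \ref{construction} and Eq.~\eqref{weights}.
\end{proof}

\begin{remark}
When $A/B$ is constant, the equations \eqref{bethe} decouple and the matrices
in Eq.~\eqref{jacobi-rule} are diagonal. One then recovers the case
$\tilde\epsilon_\pm=1$, $\tilde d=1$, $\tilde a_1=A/B$ of
\cite[Theorem 2]{de:jacobi}.
\end{remark}

\begin{remark}
For a simple example take the group $Sp(2)$ without poles ($n=2$,
$\epsilon_\pm=1$, $d=0$), with $A(x)=2\sigma x$, $B=1$ and $|\sigma|<\frac12$.
The nodes solve
\[
\sin\bigl((m+3)\xi_j\bigr)=2\sigma\cos(\xi_k)\sin\bigl((m+2)\xi_j\bigr)
\qquad(\{j,k\}=\{1,2\}).
\]
For $m=1$ put $q:=1+(1+\sigma)^2$. In the coordinates
$(2\cos\xi_1+2\cos\xi_2,\,4\cos\xi_1\cos\xi_2)$ the nodes are
$\bigl(0,-\frac{2+\sigma}{1+\sigma}\bigr)$, with weight $1-\frac1q$, and
$(\pm\sqrt q,\sigma)$, each with weight $\frac1{2q}$.
\end{remark}

\appendix

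\section{Two lemmas on determinants of Loewner type}\label{app}
The first lemma deals with the functional equation met in Step 2 of the proof
of Theorem \ref{structure}. It relies on Rado's theorem \cite{rad} in the
following form: a finite family of subspaces of a finite-dimensional vector
space admits linearly independent representatives if and only if, for each
$k$, any $k$ members span a space of dimension at least $k$.

\begin{lemma}\label{functional}
Let $n\geq2$, and let $u_1,\ldots,u_n$ be holomorphic on a product
$\mathbb D=\mathbb D_1\times\cdots\times\mathbb D_n$ of disjoint open discs.
For $T\subset\{1,\ldots,n\}$ put
\[
D_T(\bx,\by):=\det\left[\frac{u_j(\bx)-u_k(\by)}{x_j-y_k}\right]_{j,k\in T}.
\]
If $D_{\{1,\ldots,n\}}$ vanishes identically, then one of the following holds:
\begin{enumerate}
\item[(a)] $u_j(\bx)=A(\bx_{\hat j})/B(\bx_{\hat j})$ for all $j$, with
linearly independent $A,B\in\CC\otimes\PP^{(1,n-1)}$;
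\item[(b)] $u_j(\bx)=F(x_j)$ and $u_k(\bx)=F(x_k)$ for some $j\neq k$ and some
rational function $F$ of degree less than $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw an arrow $j\to k$ if $j\neq k$ and $\partial u_j/\partial x_k\not\equiv0$.
Call $T$ \emph{absorbing} if every index outside $T$ has a directed path into
$T$. We claim that
\begin{equation}\label{restrict}
D_T(\bx,\by)=0\quad\text{if $T$ is absorbing and $x_i=y_i$ for all
$i\notin T$}.
\end{equation}
We use descending induction on $|T|$. If $T$ is a proper absorbing subset,
choose $i\notin T$ with an arrow into $T$. The claim holds for $T\cup\{i\}$.
Multiplying row $i$ by $x_i-y_i$ and letting $y_i\to x_i$, we get
$(u_i(\bx)-u_i(\by))D_T(\bx,\by)=0$ for $\bx,\by$ that agree outside $T$. By
the choice of $i$ the first factor is not identically zero there, which proves
the claim.

Let $T_1,\ldots,T_s$ be the strongly connected components from which no arrow
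leaves. For $j\in T_i$ the function $u_j$ depends only on the variables
indexed by $T_i$. Every set that meets all the $T_i$ is absorbing.

\emph{The case $s\geq2$.} Choose $j_i\in T_i$ and $\bx^0\in\mathbb D$. Let
$h_i(z)$ be the value of $u_{j_i}$ at $\bx^0$ with the coordinate $x^0_{j_i}$
replaced by $z$. Let $E_i\subset\CC^{2s}$ be the span of the vectors
$\gamma_s(z,h_i(z))$, $z\in\mathbb D_{j_i}$. We apply Eq.~\eqref{restrict} to
$T=\{j_1,\ldots,j_s\}$. By Eq.~\eqref{loewner} and multilinearity, the family
$E_1,E_1,\ldots,E_s,E_s$ has no linearly independent representatives. Rado's
theorem gives a set $J$ with $\dim\sum_{i\in J}E_i<2|J|$. Since
$\dim E_i\geq s\geq2$, we have $|J|\geq2$. Thus $E_i+E_{i'}\neq\CC^{2s}$ for
some $i\neq i'$. For each pair $(i,i')$ this condition defines an analytic set
of points $\bx^0$, so one pair serves for all $\bx^0\in\mathbb D$.

A nonzero linear form that annihilates $E_i+E_{i'}$ exhibits $h_i$ and
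$h_{i'}$ as restrictions of a single rational function $F$ of degree less than
$s$. As $F$ is determined by $h_i$, it depends only on the coordinates of
$\bx^0$ indexed by $T_i$. Likewise it depends only on those indexed by
$T_{i'}$. Hence $F$ is independent of $\bx^0$, and (b) holds.

\emph{The case $s=1$.} For $j\in T_1$, Eq.~\eqref{restrict} with $T=\{j\}$
shows that $u_j$ is independent of $x_j$. Suppose that there is an index
$k\notin T_1$. Then $u_j$ is also independent of $x_k$, and
Eq.~\eqref{restrict} with $T=\{j,k\}$ reduces to
$(u_j(\bx)-u_k(\by))(u_k(\bx)-u_j(\by))=0$. Letting $\by\to\bx$ gives
$u_k=u_j$. As this holds for every $j\in T_1$, the function $u_k$ is constant.
But $k$ has a path into $T_1$, a contradiction. So $T_1=\{1,\ldots,n\}$.

Now fix $j\neq k$ and freeze all other variables. Define $h$ on
$\mathbb D_j\cup\mathbb D_k$ by $u_j=h(x_k)$ and $u_k=h(x_j)$. Then
Eq.~\eqref{restrict} with $T=\{j,k\}$ reads
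\[
\frac{h(x_j)-h(y_j)}{x_j-y_j}\,\frac{h(x_k)-h(y_k)}{x_k-y_k}
=\frac{h(x_j)-h(y_k)}{x_j-y_k}\,\frac{h(x_k)-h(y_j)}{x_k-y_j}.
\]
If $h$ is constant on one disc, it equals the same constant on the other.
Otherwise the equation says that $h$ preserves the cross-ratio of
$x_j,y_j,x_k,y_k$. Fixing three generic points and varying the fourth, first
in one disc and then in the other, shows that $h$ is a single M\"obius
function on both discs.

Each $u_j$ is therefore rational of degree at most one in every variable
separately. Such a function is rational. Indeed, if it depends on a variable,
the cross-ratio expresses it rationally through that variable and three of its
specializations, and one concludes by induction on the number of variables. We
have also found that the transposition $(jk)$ of the variables carries $u_j$
into $u_k$. Since $(jk)(kl)(lj)=(kl)$ for distinct $j,k,l$, the function $u_j$
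is symmetric in $\bx_{\hat j}$. Thus $u_j=A(\bx_{\hat j})/B(\bx_{\hat j})$ for
all $j$, with coprime $A,B$ of degree at most one in each variable. A
transposition multiplies $A$ and $B$ by a common sign, which is $+1$ by
coprimality. Finally, $A/B$ is not constant because the graph has arrows. So
(a) holds.
\end{proof}

The second lemma was used in Step 3 to pass from one component of $\Theta$ to
all the nodes.

\begin{lemma}\label{pencil}
Let $y_1,\ldots,y_n\in\CC$ be distinct. Let $C_1,\ldots,C_n$ be nonzero
elements of $\CC\otimes\PP^{(1,n-1)}$ that span a space of dimension at most
two. If
\[
\det\left[\frac{C_k(\bx_{\hat j})}{x_j-y_k}\right]_{1\leq j,k\leq n}
\]
vanishes identically in $\bx$, then $C_k(\by_{\hat k})=0$ for all $k$.
\end{lemma}

\begin{proof}
Assume, after relabeling, that $C_1(y_2,\ldots,y_n)\neq0$. We show by
induction on $n$ that the determinant is nonzero, the case $n=1$ being clear.

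For $n\geq2$ there is a $k\neq1$ such that $C_i(\cdot,y_k)\not\equiv0$ for all
$i\neq k$. For $n=2$ this is our assumption. For $n\geq3$, observe that by
symmetry $C_i(\cdot,y_k)\equiv0$ forces $C_i$ to be a multiple of
$\Pi_k:=\prod_{1\leq l<n}(z_l-y_k)$. If no suitable $k$ existed, the span of
the $C_i$ would contain $\Pi_2$ and $\Pi_3$. These are linearly independent
and vanish at $(y_2,\ldots,y_n)$, while $C_1$ does not. The span would thus
have dimension at least three.

For such a $k$, the residue of the determinant at $x_k=y_k$ is
$C_k(\bx_{\hat k})$ times the analogous determinant of size $n-1$ formed with
the polynomials $C_i(\cdot,y_k)$, $i\neq k$. The latter is nonzero by the
induction hypothesis.
\end{proof}

\end{document}
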